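# A One-Lemma Convergence Proof for RED-PSM

Claude

*Autonomous unpublished manuscript*

**Abstract.** RED-PSM, introduced by Iskender, Klasky, and Bresler, reconstructs a moving object from undersampled data by applying bilinear ADMM to a low-rank factorization regularized by a denoiser. Its authors showed that, above an explicit penalty threshold, the objective values converge and the iterates accumulate only at stationary points. We prove this theorem, with the same hypotheses and the same threshold, from a single lemma. The argument combines two observations. The first is that consecutive quadratic models of the regularizer differ by an affine function, which reduces the descent estimate to a difference of squares. The second, taken from two-block coordinate descent, is that the two factors can be tested for optimality at different iterations. The proof uses no convexity and never estimates how far the factors move.

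## I. Introduction

In dynamic tomography, the object changes during the scan, and each frame may be seen from only one direction. RED-PSM [1] compensates for the missing data with a partially separable model (PSM), which factors the object into spatial and temporal parts, and with regularization by denoising (RED) [2]. The resulting nonconvex problem is solved by the alternating direction method of multipliers (ADMM).

The convergence guarantee for this method is Theorem 1 of [1]. Its proof establishes strong convexity of three subproblems and passes through six lemmas. We show that much of this work can be omitted.

### A. Proposed Approach

We replace the regularizer by a quadratic upper model based at the split variable $f$. This gives a coercive function $E$ of the primal variables alone. The two factor updates minimize $E$ exactly. The remaining two updates, taken together, move the base point of the model, and one inner product shows that this lowers $E$.

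To identify an accumulation point, we test the temporal factor using the update that produced the current iterate. We test the spatial factor using the update that comes next. Neither test involves an earlier value of a factor, so we do not need successive factors to approach each other.

### B. Previous Work

*1) Nonconvex multiblock ADMM.* Hong, Luo, and Razaviyayn [3] use strong convexity to bound the decrease of the augmented Lagrangian in each primal block, and offset it against the increase in the dual step. They then show that all increments vanish and pass to the limit in the optimality conditions. The proof in [1] follows the bilinear version of this scheme by Hajinezhad and Shi [4], with a boundedness argument modeled on [5]. We keep two standard ingredients found in [3] and [1]: the dual iterate is a gradient of the smooth term, and Taylor's inequality gives a lower bound.

Other analyses allow nonlinear constraints, but do not directly cover RED-PSM. The stationarity theorem of Gao, Goldfarb, and Curtis [6] places extra conditions on every factor block except the first. It also requires the term coupling these blocks to have a Lipschitz gradient, which the quartic data term here lacks. Hien and Papadimitriou [7] linearize the last subproblem and require sufficient decrease in every block. Chao et al. [8] obtain rates for strongly convex objectives.

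*2) Douglas–Rachford splitting.* Li and Pong [9] and Themelis and Patrinos [10] treat the sum of two nonconvex functions, one of them smooth. The latter work is the closest to ours. Our quadratic model is the one underlying its Douglas–Rachford envelope, and our estimate (12) is a form of an estimate in the proof of its Theorem 4.1, derived here without expanding the terms. Both papers minimize the nonsmooth block globally. For RED-PSM, this would mean solving a joint nonconvex problem in the two factors, whereas the algorithm performs one alternating sweep.

*3) Block coordinate descent.* Grippo and Sciandrone [11] showed that limit points of two-block alternating minimization are stationary without convexity or uniqueness of the block minimizers; see also Tseng [12]. Our limiting argument adapts this idea. It applies to the four updates of RED-PSM because the increments of the split and dual variables vanish, leaving only two blocks to test.

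### C. Contributions

**1.** We give a self-contained proof of Theorem 1 of [1]. One inequality, (10), yields boundedness, feasibility, stationarity in the factors, and convergence of the objective.

**2.** We remove the three strong convexity arguments, the estimates on the factor increments, and the limits of the factors' gradient equations.

**3.** The same proof covers nonconvex factor subproblems, including cases in which the factor increments do not tend to zero.

## II. Problem Statement

### A. Variational Formulation

The object is a matrix $f\in\mathbb R^{N^2\times P}$ whose columns $fe_t$ are its $P$ frames. The PSM represents it as $\Lambda\Psi^T$, with $\Lambda\in\mathbb R^{N^2\times K}$ and $\Psi\in\mathbb R^{P\times K}$. All matrix norms and inner products are Frobenius.

Given a linear measurement operator $\bar R$, data $g$, and weights $\lambda,\xi>0$, put

$$
G(\Lambda,\Psi)=\|\bar R(\Lambda\Psi^T)-g\|^2+\xi\|\Lambda\|^2+\xi\|\Psi\|^2,
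\qquad
h(f)=\lambda\sum_t\rho(fe_t).
\tag{1}
$$

The reconstruction problem is

$$
\min_{f,\Lambda,\Psi}\; H(f,\Lambda,\Psi)=G(\Lambda,\Psi)+h(f)
\quad\text{s.t.}\quad f=\Lambda\Psi^T .
\tag{2}
$$

The regularizer $\rho$ is linked to a denoiser $D:\mathbb R^{N^2}\to\mathbb R^{N^2}$ by the *gradient rule*

$$
\nabla\rho(u)=u-D(u).
\tag{3}
$$

The explicit RED formula $\rho(u)=\frac12u^T(u-D(u))$ is allowed but will not be needed.

In [1], the temporal factor may also be restricted to the form $\Psi=UZ$ for a fixed matrix $U$. To include this case, let $\Psi$ range over that linear subspace everywhere below, and take $\nabla_\Psi$ within it.

### B. The RED-PSM Algorithm

Subscripts count iterations, and $m_i=\Lambda_i\Psi_i^T$.

**Algorithm 1 (RED-PSM [1]).** Choose $\beta>0$ and any $f_0,\Lambda_0,\Psi_0,\gamma_0$. For $i=1,2,\dots$, compute

1. $\Lambda_i\in\arg\min_\Lambda\; G(\Lambda,\Psi_{i-1})+\frac\beta2\|\Lambda\Psi_{i-1}^T-f_{i-1}+\gamma_{i-1}\|^2$,
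2. $\Psi_i\in\arg\min_\Psi\; G(\Lambda_i,\Psi)+\frac\beta2\|\Lambda_i\Psi^T-f_{i-1}+\gamma_{i-1}\|^2$,
3. $f_i\in\arg\min_f\; h(f)+\frac\beta2\|m_i-f+\gamma_{i-1}\|^2$,
4. $\gamma_i=\gamma_{i-1}+m_i-f_i$.

Line 3 separates into one denoising problem per frame, which is how it is written in [1].

## III. Convergence Analysis

The Lagrangian of (2), with scaled multiplier $\gamma$, is

$$
\mathcal L(f,\Lambda,\Psi;\gamma)=H(f,\Lambda,\Psi)+\beta\langle\gamma,\Lambda\Psi^T-f\rangle .
\tag{4}
$$

**Definition 1 (Stationary solution).** A point $(f,\Lambda,\Psi,\gamma)$ is a stationary solution of (2) if, at that point,

$$
\nabla_f\mathcal L=\nabla h(f)-\beta\gamma=0,\qquad
\nabla_\Lambda\mathcal L=0,\qquad
\nabla_\Psi\mathcal L=0,\qquad
f=\Lambda\Psi^T .
\tag{5}
$$

**Definition 2 (Strong passivity).** We call $D$ strongly passive when $\|D(u)\|\le\|u\|$ for every $u$.

**Theorem 1 (Iskender, Klasky, and Bresler [1]).** *Let $D$ be $L_D$-Lipschitz and strongly passive, and let (3) hold. Put $L=\lambda(1+L_D)$ and assume $\beta>2L$. Then, for every initialization of Algorithm 1:*

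*(i) The values $H(f_i,\Lambda_i,\Psi_i)$ converge to a limit $H^*$, which is the value of $H$ at every accumulation point of the iterates.*

*(ii) The sequence $(f_i,\Lambda_i,\Psi_i,\gamma_i)$ has an accumulation point, and every accumulation point is a stationary solution of (2).*

## IV. Proof of Theorem 1

We first record what the assumptions on the denoiser provide. We then prove the lemma and pass to the limit.

### A. The Quadratic Model

By (3), $\nabla h$ is $L$-Lipschitz. By passivity, $\langle\nabla\rho(u),u\rangle\ge\|u\|^2-\|D(u)\|\|u\|\ge0$. Thus $\rho$ is nondecreasing along rays from the origin, and $h\ge h(0)$. In particular, the objectives in Lines 1–3 are continuous and coercive, so their minimizers exist.

Define

$$
\begin{aligned}
q_f(m)&=h(f)+\langle\nabla h(f),m-f\rangle+\tfrac\beta2\|m-f\|^2,\\
E(f,\Lambda,\Psi)&=G(\Lambda,\Psi)+q_f(\Lambda\Psi^T).
\end{aligned}
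\tag{6}
$$

Integrating $\nabla h$ along the segment from $f$ to $m$ gives Taylor's inequality $|h(m)-h(f)-\langle\nabla h(f),m-f\rangle|\le\frac L2\|m-f\|^2$. Since $L<\beta/2$,

$$
\tfrac\beta4\|m-f\|^2\;\le\; q_f(m)-h(m)\;\le\;\tfrac{3\beta}4\|m-f\|^2 .
\tag{7}
$$

The left inequality gives

$$
E(f,\Lambda,\Psi)\ge G(\Lambda,\Psi)+h(0)+\tfrac\beta4\|\Lambda\Psi^T-f\|^2 .
\tag{8}
$$

Because $G\ge\xi\|\Lambda\|^2+\xi\|\Psi\|^2$, the continuous function $E$ is bounded below and has bounded sublevel sets.

### B. One Iteration

Write $E_i=E(f_i,\Lambda_i,\Psi_i)$ and $c=\beta/4-L^2/\beta$. The assumption $\beta>2L$ says that $c>0$.

**Lemma 2.** *For $i\ge1$,*

$$
\beta\gamma_i=\nabla h(f_i).
\tag{9}
$$

*For $i\ge2$ and all $\Lambda,\Psi$,*

$$
E_i+c\|f_i-f_{i-1}\|^2\le
\min\big\{E(f_{i-1},\Lambda,\Psi_{i-1}),\;E(f_{i-1},\Lambda_i,\Psi)\big\}.
\tag{10}
$$

*Proof.* Optimality in Line 3 gives $\nabla h(f_i)=\beta(m_i-f_i+\gamma_{i-1})$, which is (9) by Line 4. Completing the square in (6), we obtain, for $i\ge1$,

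$$
q_{f_i}(m)=\tfrac\beta2\|m-f_i+\gamma_i\|^2+\text{a term independent of }m .
\tag{11}
$$

Let $i\ge2$. By (11), Lines 1 and 2 minimize $E(f_{i-1},\cdot,\cdot)$, first in $\Lambda$ and then in $\Psi$. The resulting value $E(f_{i-1},\Lambda_i,\Psi_i)$ is therefore at most the right side of (10). This value equals $E_i+A(m_i)$, where $A=q_{f_{i-1}}-q_{f_i}$, so it remains to bound $A(m_i)$ from below.

Put $d=f_i-f_{i-1}$ and $r=\gamma_i-\gamma_{i-1}$. By (11), $A$ is affine with gradient $\beta(d-r)$. By Line 4, $m_i=f_{i-1}+d+r$. By the right inequality in (7), $A(f_{i-1})=h(f_{i-1})-q_{f_i}(f_{i-1})\ge-\frac{3\beta}4\|d\|^2$. Hence

$$
A(m_i)=A(f_{i-1})+\beta\langle d-r,\,d+r\rangle
\;\ge\;\tfrac\beta4\|d\|^2-\beta\|r\|^2
\;\ge\; c\|d\|^2 ,
\tag{12}
$$

where the last step uses $\beta\|r\|\le L\|d\|$, a consequence of (9). ∎

### C. Accumulation Points

Taking $\Lambda=\Lambda_{i-1}$ in (10) gives $E_i+c\|f_i-f_{i-1}\|^2\le E_{i-1}$ for $i\ge2$. By (8), it follows that $E_i$ decreases to a finite limit $H^*$, that $(f_i,\Lambda_i,\Psi_i)$ is bounded, and that $f_i-f_{i-1}\to0$. By (9), $\gamma_i$ is also bounded, and $m_i-f_i=\gamma_i-\gamma_{i-1}\to0$.

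Accumulation points therefore exist. Let $(f^*,\Lambda^*,\Psi^*,\gamma^*)$ be any one of them, reached along a set of indices $J$. By continuity,

$$
f^*=\Lambda^*\Psi^{*T},\qquad
\beta\gamma^*=\nabla h(f^*),\qquad
H^*=E(f^*,\Lambda^*,\Psi^*)=H(f^*,\Lambda^*,\Psi^*),
\tag{13}
$$

where the last equality uses $q_{f^*}(f^*)=h(f^*)$. The iterates are bounded, and the continuous function $H$ equals $H^*$ at each of their accumulation points. This proves (i).

Now fix $\Lambda$ and $\Psi$. Use the first entry of the minimum in (10) at iteration $i+1$, and the second at iteration $i$:

$$
H^*\le E(f_i,\Lambda,\Psi_i),\qquad H^*\le E(f_{i-1},\Lambda_i,\Psi).
$$

Along $J$, both $f_i$ and $f_{i-1}$ tend to $f^*$. Thus

$$
H^*\le E(f^*,\Lambda,\Psi^*),\qquad H^*\le E(f^*,\Lambda^*,\Psi).
$$

By (13), equality holds at $\Lambda=\Lambda^*$ and $\Psi=\Psi^*$. So $(\Lambda^*,\Psi^*)$ minimizes, in each factor separately, the differentiable function

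$$
E(f^*,\Lambda,\Psi)=\mathcal L(f^*,\Lambda,\Psi;\gamma^*)+\tfrac\beta2\|\Lambda\Psi^T-f^*\|^2 .
$$

Both partial gradients of this function vanish there. The squared term has zero gradient there as well, because $\Lambda^*\Psi^{*T}=f^*$. Hence $\nabla_\Lambda\mathcal L=0$ and $\nabla_\Psi\mathcal L=0$. Together with (13), these are the conditions (5), and (ii) follows. ∎

**Remarks:**

1) For $i\ge1$, the number $E_i$ is the augmented Lagrangian value tracked in [1]. Regarding it as a function of the primal variables alone is what makes it coercive. Descent is asserted only from $i=2$, since an arbitrary $\gamma_0$ need not satisfy (9).

2) The proof uses only that $G$ is differentiable and coercive, and that the map $(\Lambda,\Psi)\mapsto\Lambda\Psi^T$ is differentiable. Theorem 1 therefore holds for any such cost and any differentiable two-block object model, with any choice of minimizers.

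3) In that generality, the factor increments need not vanish. Take scalar variables, $\rho=0$, $D=\mathrm{id}$, and $G=\max\{0,\Lambda^2+\Psi^2-1\}^2$. Then $\Lambda_i=(-1)^i$, $\Psi_i=f_i=\gamma_i=0$ is a valid run of Algorithm 1. Our proof covers this run, so it cannot depend implicitly on the increment estimates of [1].

## V. Conclusions

The convergence theorem for RED-PSM follows from Taylor's inequality, a difference of squares, and compactness. The lower Taylor bound confines the iterates, and the upper bound gives descent. Testing the two factors at consecutive iterations then gives stationarity. Like the original theorem, the result concerns exact subproblem solutions and does not assert that the whole sequence of iterates converges.

## References

[1] B. Iskender, M. L. Klasky, and Y. Bresler, "RED-PSM: Regularization by denoising of factorized low rank models for dynamic imaging," arXiv:2304.03483.

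[2] Y. Romano, M. Elad, and P. Milanfar, "The little engine that could: Regularization by denoising (RED)," *SIAM J. Imaging Sci.*, vol. 10, pp. 1804–1844, 2017.

[3] M. Hong, Z.-Q. Luo, and M. Razaviyayn, "Convergence analysis of alternating direction method of multipliers for a family of nonconvex problems," *SIAM J. Optim.*, vol. 26, pp. 337–364, 2016.

[4] D. Hajinezhad and Q. Shi, "Alternating direction method of multipliers for a class of nonconvex bilinear optimization: Convergence analysis and applications," *J. Global Optim.*, vol. 70, pp. 261–288, 2018.

[5] Y. Wang, W. Yin, and J. Zeng, "Global convergence of ADMM in nonconvex nonsmooth optimization," *J. Sci. Comput.*, vol. 78, pp. 29–63, 2019.

[6] W. Gao, D. Goldfarb, and F. E. Curtis, "ADMM for multiaffine constrained optimization," *Optim. Methods Softw.*, vol. 35, pp. 257–303, 2020.

[7] L. T. K. Hien and D. Papadimitriou, "Multiblock ADMM for nonsmooth nonconvex optimization with nonlinear coupling constraints," arXiv:2201.07657.

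[8] Y. Chao, M. Ciebielski, J. Etesami, and M. Khadiv, "Last-iterate convergence of ADMM on multi-affine quadratic equality constrained problem," arXiv:2603.11919.

[9] G. Li and T. K. Pong, "Douglas–Rachford splitting for nonconvex optimization with application to nonconvex feasibility problems," *Math. Program.*, vol. 159, pp. 371–401, 2016.

[10] A. Themelis and P. Patrinos, "Douglas–Rachford splitting and ADMM for nonconvex optimization: Tight convergence results," *SIAM J. Optim.*, vol. 30, pp. 149–181, 2020; arXiv:1709.05747.

[11] L. Grippo and M. Sciandrone, "On the convergence of the block nonlinear Gauss–Seidel method under convex constraints," *Oper. Res. Lett.*, vol. 26, pp. 127–136, 2000.

[12] P. Tseng, "Convergence of a block coordinate descent method for nondifferentiable minimization," *J. Optim. Theory Appl.*, vol. 109, pp. 475–494, 2001.
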